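# An Input-Queueing Switching Architecture to Achieve Zero Packet Loss for Arbitrary Deadlines under Tight Port Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single link can meet a set of hard deadlines exactly when no time interval must carry more packets than it has slots. In an input-queueing switch each packet needs two ports at once, so this condition is no longer sufficient. We determine how much must be given up. The *demand* of a port is the largest number, per slot of an interval, of its unit-length packets that both arrive and expire in that interval. We design an online policy that loses no packet whenever every port has demand at most 1/3, for any switch size, arrival times and deadlines. No larger constant works for all switch sizes, even offline. More generally, if packets are divisible, input demands at most $x$ and output demands at most $y$ guarantee an offline zero-loss schedule on switches of every size if and only if $x+y+3xy\le 1$. Strict inequality suffices for indivisible packets with long enough lifetimes. For periodic flows whose hard delay equals their period, we raise the known utilization bound from 1/4 to 1/3 online and to 1/2 offline.

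## I. Introduction

Control traffic in factories, vehicles and aircraft is useless if it arrives late. A Time-Sensitive Networking (TSN) switch therefore needs an admission test, together with a scheduler that delivers every admitted packet on time. On one link, earliest-deadline-first (EDF) scheduling solves this problem [1]. Li, Deng and Han [2] carried EDF over to an $N\times N$ input-queueing switch by running a virtual processor on $N$ fixed matchings. They obtained two sufficient conditions for zero packet loss and asked for a necessary and sufficient one.

However, deciding whether a given set of packets can meet its deadlines is NP-hard [3]. The usable substitute is a test applied to each port separately, and to our knowledge the exact power of such a test was unknown. First, for periodic flows whose hard delay equals their period, Philp and Liu [4] conjectured that port utilization at most 1 is sufficient. The best published bound that we know for arbitrary periods is 1/4, due to Giles and Hajek [5] (see the survey in [6]). Second, Chuang, Goel, McKeown and Prabhakar [7] showed that a crossbar with speedup 2 can emulate an output-queued switch. This requires that at most one packet enter each input per slot, whereas in [2] many flows of one input may release packets together. Finally, Jahanjou, Rajaraman and Stalfa [3] meet arbitrary deadlines with one extra unit of port capacity. Their algorithm is offline and starts from a feasible linear program for the whole switch.

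This paper finds the exact conditions on port demands that guarantee zero packet loss for arbitrary deadlines.

- Demand at most 1/3 at every port is sufficient, and an online policy attains it (Theorem 1).
- For divisible packets, it is sufficient offline that the demands $x,y$ at the two ports of each packet satisfy $x+y+3xy\le1$. The same holds for indivisible packets up to a margin that vanishes as hard delays grow (Theorem 2).
- Neither condition can be relaxed, even for periodic traffic with at most one flow per port pair (Theorem 3). In particular, 3 is the least speedup at which crossbars of every size meet all deadlines that their ports could meet separately (Corollary 1).

The traffic in Theorem 3 has hard delays shorter than its period. When the two are equal, as in [2], Theorem 1 gives an online utilization bound of 1/3, and Theorem 4 gives an offline bound of 1/2.

We write $[n]=\{1,\dots,n\}$, and $[a,b]$ denotes the set of integers from $a$ to $b$.

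## II. The Proposed Input-Queueing Switching Architecture

We first state the assumptions. Time is divided into slots $0,1,2,\dots$. Packets have unit length and are called *cells*, and finitely many arrive in each slot. A cell $c$ has an input, an output and a *lifetime* $W_c=[r_c,d_c]$, which runs from its arrival to its deadline. Its *hard delay* is $|W_c|$. The cells delivered in one slot must form a matching, that is, no two may share a port. *Zero packet loss* means that every cell is delivered during its lifetime. An *online* policy learns of $c$, including $d_c$, at slot $r_c$. An *offline* schedule may depend on all the traffic.

**Definition 1.** For a port $v$ and an interval $I$, let $n_v(I)$ be the number of cells through $v$ with $W_c\subseteq I$. The *demand* of $v$ is
$$\rho_v=\sup_I \frac{n_v(I)}{|I|}.$$

Zero packet loss clearly requires $\rho_v\le1$. Suppose that each flow $f$ through $v$ has hard delay $D_f$ and arrivals at least $T_f$ slots apart. Counting lifetimes as in [8] gives, for all offsets,
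$$\rho_v\le\sup_{n\ge1}\frac1n\sum_f\max\Big\{0,\Big\lfloor\frac{n-D_f}{T_f}\Big\rfloor+1\Big\}\le\sum_f\frac1{\min\{D_f,T_f\}}.\tag{1}$$
If $D_f=T_f$, the last sum is the *utilization* of $v$.

The architecture has four components.

**Arbiter.** The arbiter admits a new flow if one of the bounds in (1) stays at most 1/3 at each of its two ports. No other port is consulted.

**Virtual Processors.** Where [2] has one virtual EDF processor for the switch, we give one to each port. It moves no data, and only marks cells with time stamps.

**Scheduler.** In each slot, the scheduler uses the stamps to select a stable matching.

**Crossbar.** The crossbar delivers this matching. Ports left unmatched may carry best-effort traffic, as in [2].

## III. Tight Port Conditions to Achieve Zero Packet Loss

### A. Stamps and Types

Order the cells by deadline, breaking ties in a fixed way, and call this the *EDF order*. The multiples of 3 are the *stamping slots*. In each stamping slot, each port stamps the first cell in EDF order among its cells that have arrived and that it has not yet stamped, if there is one. It does so whether or not that cell has already been delivered.

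**Lemma 1.** *If $\rho_v\le1/3$, then $v$ stamps each of its cells during the lifetime of that cell.*

*Proof:* See Appendix A. ∎

Each cell thus receives two stamps. Let $s_c\le e_c$ be their slots, so that $[s_c,e_c]\subseteq W_c$.

A cell has *type 1* if its input stamps it no later than its output does. Its input is then its *leading port* and its output is its *trailing port*. Otherwise it has *type 2*, and the roles are exchanged. In both cases the leading port stamps $c$ at $s_c$ and the trailing port stamps it at $e_c$.

### B. Port Condition 1 and the Stamp-based EDF (S-EDF) Scheduling Policy

In slot $t$, after any stamping, S-EDF takes four steps.

1. **Modes.** If $t\equiv1\pmod3$, all ports have mode 1. If $t\equiv2\pmod 3$, all ports have mode 2. In a stamping slot, the mode of a port is the type of the cell that it has just stamped, or 1 if it stamped nothing.
2. **Eligibility.** An undelivered cell $c$ is *eligible* if $s_c\le t\le e_c$ and the modes of both its ports equal its type.
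3. **Ranking.** The eligible cells at a port all have the same type, so the port is leading for all of them or trailing for all of them. A leading port ranks larger $s_c$ higher. A trailing port ranks smaller $e_c$ higher.
4. **Delivery.** The switch delivers a *stable* matching of eligible cells: every eligible cell left out has a port that delivers a cell which that port ranks higher.

A stable matching is found by deferred acceptance [9]. Each unmatched input offers its best eligible cell that has not been rejected. Each output keeps the best offer so far and rejects the others. When this stops, a cell left out was either rejected, so that its output holds a better cell, or never offered, so that its input does.

**Theorem 1 (Port Condition 1 (PC1)).** *For any $N$ and any arrival times and deadlines, if*
$$\rho_v\le\tfrac13\quad\text{for every port }v,\tag{2}$$
*then S-EDF can be run online and achieves zero packet loss.*

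*Proof:* We outline the argument, and Appendix B gives it in full. If $e_c-s_c=3m$, then $[s_c,e_c]$ contains $m+1$ stamping slots and $m$ slots reserved for the type of $c$. Each of these $2m+1$ slots in which $c$ is not delivered can be charged to a different stamping slot of one of its two ports. Only $2m$ charges are available. ∎

With at most one flow per port pair and $D_f\le T_f$, at most $N^2$ cells are alive at a time, and a slot takes $O(N^2\log N)$ operations. No hyperperiod table is needed.

Within one type, the rankings in Step 3 follow the stable-matching method of [7], and counting higher-ranked neighbours is also the idea of Galvin's theorem [10]. Giving each type two slots out of every four would yield the constant 1/4. The new ingredient is Step 1, which lets the two types share the stamping slots.

### C. Port Condition 2 for Unequal Demands

In many-to-one traffic, heavily loaded outputs face lightly loaded inputs. The next condition trades one demand against the other.

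We say that cells are *divisible* if fractions $z_{c,t}\ge0$ with $\sum_{t\in W_c}z_{c,t}=1$ may be delivered, with each port carrying a total of at most 1 per slot. By Birkhoff's theorem, this amounts to time-sharing matchings within a slot. Let
$$\phi(x,y)=x+y+3xy.$$

**Theorem 2 (Port Condition 2 (PC2)).** *For any $N$, an offline zero-loss schedule exists in each of the following cases.*

*(a) Cells are divisible, and the ports $u,v$ of every cell satisfy $\phi(\rho_u,\rho_v)\le1$.*

*(b) Cells are indivisible, and for some integer $k\ge5$ every cell has hard delay at least $2k^2$ and its ports satisfy $\phi(\rho_u,\rho_v)\le1-4/k$.*

*Proof:* We outline the argument, and Appendix C gives it in full. Linear programming duality puts a price on each slot of each port. Port $v$ vetoes the most expensive slots of each lifetime, up to a fraction $2\rho_v/(1+\rho_v)$. The condition on $\phi$ leaves each cell a slot that neither port vetoes, and a covering argument bounds the total price of these slots. Part (b) follows by rounding in blocks of $k$ slots. ∎

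The curve $\phi=1$ passes through $(1/3,1/3)$. Its endpoints $(0,1)$ and $(1,0)$ correspond to the single-link condition.

### D. Tightness of Both Conditions

**Theorem 3.** *Let $x,y\in(0,1]$ satisfy $\phi(x,y)>1$. For some $N$ there is periodic traffic, with all input demands at most $x$ and all output demands at most $y$, that has no zero-loss schedule, even offline and with divisible cells. The traffic has at most one flow per port pair and a common period. Its hard delays are shorter than the period, but can all be made to exceed any given bound.*

*Proof:* We outline the argument, and Appendix D gives it in full. We associate ports with time intervals, during which we call them *hot*. Two adjacent intervals give rise to a cell whose lifetime is their union. Each of its ports, acting alone, would serve this cell at the far end of the other port's interval. The crossbar must serve it in a single slot, and in every slot one of the two ports is hot. There are more cells than the hot ports can carry. ∎

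Taking $x=y>1/3$ shows that the constant in (2) is optimal. We can also state this in terms of *speedup*. With speedup $S$, each port may move up to $S$ cells across the crossbar per slot.

**Corollary 1.** *With speedup 3, an online policy achieves zero packet loss for all traffic with $\rho_v\le1$ at every port. For every real $S<3$, some such traffic, on a large enough switch, has no zero-loss schedule with speedup $S$. Speedup 2 already fails for $N=15$.*

*Proof:* Split each slot into three phases. An interval of $n$ phases contains at most $n/3$ whole slots, so demands measured in phases are at most 1/3 and Theorem 1 applies. The lower bounds are (6) in Appendix D. ∎

In particular, S-EDF with speedup 3 serves all traffic that any offline schedule can serve without speedup.

### E. Flows Whose Hard Delay Equals Their Period

Theorem 3 does not cover the model of [2]. There, a direct application of the Aharoni–Haxell theorem [11] gives a larger offline bound.

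**Theorem 4.** *Consider finitely many periodic flows with arbitrary offsets and $D_f=T_f$. If every port has utilization at most 1/2, then a periodic zero-loss schedule exists.*

*Proof:* See Appendix E. ∎

Unlike Theorem 1, this result does not come with an efficient algorithm.

## IV. Examples

**Example 1.** In a $2\times2$ switch, cell $c_{ij}$ goes from input $i$ to output $j$ and arrives at slot 0. The deadline of $c_{11}$ is 2 and the other deadlines are 5, with $c_{22}$ last in the EDF order. Every demand is 1/3, and S-EDF acts as follows.

| Cell | Input stamp | Output stamp | Type | Delivery slot |
|---|---|---|---|---|
| $c_{11}$ | 0 | 0 | 1 | 0 |
| $c_{21}$ | 0 | 3 | 1 | 1 |
| $c_{12}$ | 3 | 0 | 2 | 2 |
| $c_{22}$ | 3 | 3 | 1 | 3 |

**Example 2.** In a $6\times6$ switch, input $i\in[3]$ has $i$ flows with offset 1 and with period and hard delay $3i$. The six flows use distinct outputs, so PC1 holds.

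The first condition of [2] fails because one period is below $N$. Their second condition would need three distinct matchings with virtual periods at most 2, 3 and 5. It fails because $\frac12+\frac13+\frac15>1$. Conversely, both conditions of [2] admit some traffic of utilization 1, so PC1 does not contain them.

**Example 3.** Plain EDF cannot replace S-EDF. Consider the policy that scans cells by deadline, breaks ties by arrival, and selects each cell whose ports are still free.

Arrange ports in a tree with the root at level 4 and the leaves at level $-1$, alternating between inputs and outputs. Each port shares one cell with each of its children, and all deadlines are 119.

| Level of the port | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Number of children | 39 | 38 | 26 | 13 | 5 |
| Arrival of these cells | 0 | 3 | 39 | 78 | 105 |
| Slots in which they are served | 0–38 | 39–76 | 77–102 | 103–115 | 116–119 |

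Every demand is at most 1/3, including the cell shared with the parent. Each level waits for the level below it. The root is left with four slots for five cells, so one cell is lost.

## V. Conclusion

For arbitrary deadlines and switch sizes, the largest port demand that guarantees zero packet loss is exactly 1/3. Neither knowledge of the future nor division of cells raises it. For unequal demands and divisible cells, the exact offline region is $x+y+3xy\le1$.

Two questions remain open. One is whether this whole region can be attained online with indivisible cells. The other is the best utilization bound when hard delay equals period, which is at least 1/2.

## Appendix

### A. Proof of Lemma 1

Suppose that $v$ has not stamped $c$ by slot $d=d_c$. Let $t_0\le d$ be the largest multiple of 3 at which $v$ stamps no cell with deadline at most $d$. It exists because $-3$ qualifies. By the EDF rule, no arrived and unstamped cell with deadline at most $d$ was present at $t_0$.

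The interval $[t_0+1,d]$ contains $k=\lfloor(d-t_0)/3\rfloor$ stamping slots. In them, $v$ stamps $k$ distinct cells other than $c$, all with deadlines at most $d$. These cells and $c$ must have arrived after $t_0$. Hence
$$n_v([t_0+1,d])\ge k+1>\frac{d-t_0}{3},$$
which contradicts $\rho_v\le1/3$. ∎

### B. Proof of Theorem 1

**S-EDF is online.** The type of a cell is known once it has its first stamp. The condition $s_c\le t\le e_c$ says that $c$ has a stamp by slot $t$ and did not have both before slot $t$. Modes, eligibility and the leading ranking are therefore known at slot $t$.

For the trailing ranking, let $c,c'$ be eligible at $t$ with the same trailing port, and suppose that $e_{c'}<e_c$. At slot $e_{c'}\ge t$, both cells have arrived and neither was stamped earlier by this port. The port chooses $c'$, so $c'$ precedes $c$ in the EDF order. Thus the trailing ranking coincides with the EDF order, which is known.

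**No cell is lost.** Let $c$ have type $\tau$, leading port $u$ and trailing port $v$. Write $s=s_c$ and $e=e_c=s+3m$. By Lemma 1, it suffices to show that $c$ is delivered in $[s,e]$. Suppose that it is not, and let
$$Q=\{t\in[s,e]:\ t\equiv0\text{ or }t\equiv\tau\pmod3\},$$
$$R=\{(u,t):3\mid t,\ s<t\le e\}\cup\{(v,t):3\mid t,\ s\le t<e\}.$$
Then $|Q|=2m+1$ and $|R|=2m$. We construct an injection from $Q$ to $R$. Fix $t\in Q$. Where both ports qualify below, choose either.

**Case 1: $c$ is not eligible at $t$.** Then $t$ is a stamping slot, and $u$ or $v$ has a mode other than $\tau$.

- If this port is $u$, then $t\ne s$, because $u$ stamps $c$ at $s$. Map $t$ to $(u,t)$.
- If this port is $v$, then $t\ne e$, because $v$ stamps $c$ at $e$. Map $t$ to $(v,t)$.

**Case 2: $c$ is eligible at $t$.** By stability, $u$ or $v$ delivers a cell $c'$ at $t$ that it ranks above $c$. This cell also has type $\tau$.

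- If this port is $u$, it is the leading port of $c'$, and $s<s_{c'}\le t\le e$. Map $t$ to $(u,s_{c'})$.
- If this port is $v$, it is the trailing port of $c'$, and $s\le t\le e_{c'}<e$. Map $t$ to $(v,e_{c'})$.

All images lie in $R$. An image from Case 2 is a port and a slot in which that port stamps a cell of type $\tau$, whereas an image from Case 1 is not. So the two cases have disjoint images.

In Case 1, the image contains $t$. In Case 2, the image determines the stamped cell $c'$, which is delivered only once, so it again determines $t$. The map is therefore injective, which contradicts $|Q|>|R|$. ∎

### C. Proof of Theorem 2

Each cell has a compact set of choices, and each constraint involves finitely many cells. By compactness, we may assume in both parts that there are finitely many cells. We ignore ports without cells.

**Lemma 2.** *Let $\kappa>0$ and $x_v>0$ satisfy $n_v(I)\le\kappa x_v|I|$ for all $v$ and $I$. Suppose that $\phi(x_u,x_v)\le1$ for the ports $u,v$ of every cell. Then divisible cells can be delivered on time with each port carrying at most $\kappa$ per slot.*

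*Proof:* By Farkas' lemma, it suffices to prove, for all finitely supported prices $p_v(t)\ge0$, that
$$\sum_c\min_{t\in W_c}\big(p_{u(c)}(t)+p_{v(c)}(t)\big)\le\kappa\sum_{v,t}p_v(t),\tag{3}$$
where $u(c)$ and $v(c)$ are the ports of $c$.

Let $\lambda_v=2x_v/(1+x_v)$. The inequality $\phi(x_u,x_v)\le1$ is equivalent to $\lambda_u+\lambda_v\le1$. For $h\ge0$, let $Z_v(h)=\{t:p_v(t)>h\}$. For a cell $c$ through $v$, let $h_v(c)$ be the least $h\ge0$ such that
$$|W_c\cap Z_v(h)|<\lambda_v|W_c|.$$
If $c$ has ports $u,v$, then $Z_u(h_u(c))$ and $Z_v(h_v(c))$ together contain fewer than $|W_c|$ slots of $W_c$. The term of $c$ in (3) is therefore at most $h_u(c)+h_v(c)$.

Now fix $v$ and $h$, and write $Z=Z_v(h)$ and $\lambda=\lambda_v$. Let $\mathcal C$ be the set of cells through $v$ with $h_v(c)>h$. Each of them satisfies $|W_c\cap Z|\ge\lambda|W_c|$. Let $U$ be the union of their lifetimes.

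We bound $|U|$ by the classical covering argument for the one-dimensional maximal function. Choose a minimal subfamily of these lifetimes that covers $U$. No slot lies in three of its members, since among three intervals with a common point, one is contained in the union of the others. Summing over this subfamily gives
$$|U\setminus Z|\le\sum|W_c\setminus Z|\le\frac{1-\lambda}{\lambda}\sum|W_c\cap Z|\le\frac{2(1-\lambda)}{\lambda}|Z|.$$
Hence $|U|\le\frac{2-\lambda}{\lambda}|Z|=|Z|/x_v$. Applying the demand bound to each maximal interval of $U$ gives
$$|\mathcal C|\le\kappa x_v|U|\le\kappa|Z|.$$
Integrating over $h\ge0$ yields $\sum_ch_v(c)\le\kappa\sum_tp_v(t)$. Summing over $v$ proves (3). ∎

**Part (a).** Apply Lemma 2 with $\kappa=1$ and $x_v=\rho_v$.

**Part (b).** Partition time into blocks of $k$ slots. Shrink each lifetime to the union of the whole blocks it contains, of which there are at least $2k-1$.

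Suppose that a run of $m$ blocks contains a shrunk lifetime, so that $m\ge2k-1$. The original lifetimes of all cells counted in this run lie within $m+2$ blocks, and $(m+2)/m\le k/(k-1)$. Shrinking therefore multiplies each demand by at most $k/(k-1)$.

Apply Lemma 2 to the shrunk lifetimes with $\kappa=1-1/k$ and $x_v=\rho_v/\kappa^2$. This is allowed because
$$\phi(x_u,x_v)\le\kappa^{-4}(1-4/k)\le1.$$
Summing within blocks gives a fractional assignment $z$ of cells to blocks inside their lifetimes, with load at most $k-1$ on each port in each block.

We round $z$ to an integral assignment with load at most $k$. This rounding is known [12], [3], and we include its proof. Repeat the following operations:

- Freeze every variable that equals 0 or 1.
- Discard every port–block constraint that has at most $k$ nonzero variables.
- Move to a vertex of the polytope that remains on the unfrozen variables.

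Suppose that this stalls at a vertex with $n>0$ unfrozen variables, all in $(0,1)$. Then $n$ linearly independent constraints are tight among the cell equations and the retained port–block constraints.

Let each unfrozen variable, of value $z$, pay $z$ to its cell and $(1-z)/2$ to each of its two port–block pairs. The total payment is $n$. Each cell with an unfrozen variable receives 1. Each tight retained constraint has at least $k+1$ nonzero variables with sum $k-1$, so it receives at least 1.

Thus at most $n$ tight constraints involve unfrozen variables. Equality requires every unfrozen variable to lie in two tight retained constraints. In that case the tight input rows and the tight output rows have the same sum on the unfrozen variables, so they are dependent. Either way the rank is below $n$, a contradiction.

The process therefore ends with an integral assignment of load at most $k$. By König's edge-colouring theorem, the cells assigned to a block split into $k$ matchings. We deliver one in each slot of the block. ∎

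### D. Proof of Theorem 3

**Base traffic.** The pattern below is a periodic, bipartite version of the Erdős–Hajnal shift graph. Fix positive integers $K,L$, and let $P=3\max\{K,L\}$.

The *main inputs* are the pairs $(g,\ell)\in\mathbb Z_P\times[K]$. The *main outputs* are the pairs $(g,m)\in\mathbb Z_P\times[L]$. A main port $(g,\ell)$, on either side, is *hot* at slot $t$ if $t-g\equiv h\pmod P$ for some $0\le h<\ell$. There are also *auxiliary outputs* $\langle\ell,h\rangle$ for $0\le h<\ell\le K$, and *auxiliary inputs* $\langle m,h\rangle$ for $0\le h<m\le L$.

The following cells arrive at each slot $t\ge0$.

- For each $(\ell,m)\in[K]\times[L]$, two *long* cells arrive with lifetime $[t,t+\ell+m-1]$. One goes from input $(t,\ell)$ to output $(t+\ell,m)$. The other goes from input $(t+m,\ell)$ to output $(t,m)$.
- Each hot main port $(t-h,\ell)$ has one *short* cell with lifetime $\{t\}$. Its other port is the auxiliary port $\langle\ell,h\rangle$ on the opposite side.

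This traffic has period $P$, and its hard delays are at most $K+L<P$. It has three further properties.

*(i) Each port pair carries at most one flow.* A long cell from $(g,\ell)$ to $(g',m)$ requires $g'-g\equiv\ell$ or $g'-g\equiv-m\pmod P$. These exclude each other because $0<\ell+m<P$. In either case the ports determine $t$ modulo $P$. The ports of a short cell also determine $t$ modulo $P$.

*(ii) Every demand is at most 1.* It suffices to give the cells of each port distinct slots inside their lifetimes. An auxiliary port has one short cell per slot. For a main input $(g,\ell)$ and each integer $s\equiv g\pmod P$, we assign slots as follows, where $m\in[L]$:

- the long cell with lifetime $[s-m,s+\ell-1]$ gets slot $s-m$;
- the short cells get slots $s,\dots,s+\ell-1$;
- the long cell with lifetime $[s,s+\ell+m-1]$ gets slot $s+\ell+m-1$.

These slots are distinct and lie in $[s-L,s+\ell+L-1]$. This range has at most $P$ slots, so different values of $s$ do not interfere. Main outputs are symmetric.

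*(iii) In every slot of its lifetime, every cell has a hot port.* This is immediate for short cells. For the first long cell, the input is hot in the first $\ell$ slots and the output is hot in the last $m$. For the second, the output is hot in the first $m$ slots and the input is hot in the last $\ell$.

**Scaling.** Fix positive integers $a,b,q$. Replace each slot by $q$ slots, each input by $b$ copies and each output by $a$ copies. Replace each flow by $ab$ flows, one between each pair of copies of its ports. A copy is hot whenever its original is.

Properties (i) and (iii) persist, and all hard delays are now at least $q$. An input copy carries $a$ copies of each cell of its original, and an output copy carries $b$. By (ii), input demands are at most $x'=a/q$ and output demands are at most $y'=b/q$. Idle ports can be added to make the switch square.

**Counting.** Let $A=K(K+1)/2$ and $B=L(L+1)/2$. For each base slot, $ab(2KL+A+B)$ cells arrive. At any time, $bA$ inputs and $aB$ outputs are hot. By (iii), a switch with speedup $S$ delivers on time at most $Sq(bA+aB)$ cells' worth of traffic per base slot, even if cells are divisible.

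Cells arriving in the first $n$ base slots expire within the first $n+K+L$. Letting $n\to\infty$ and dividing by $ab$, we see that zero packet loss requires
$$2KL+A+B\le S\Big(\frac A{x'}+\frac B{y'}\Big).\tag{4}$$

Now suppose that $\phi(x,y)>1$. Choose positive rationals $x'<x$ and $y'<y$ with $\phi(x',y')>1$, and write them with a common denominator $q$ as large as desired. Put $\xi=1/x'-1>0$ and $\eta=1/y'-1>0$. The inequality $\phi(x',y')>1$ is equivalent to $\xi\eta<4$. For $S=1$, (4) becomes
$$4\le\xi\,\frac{K+1}{L}+\eta\,\frac{L+1}{K}.\tag{5}$$
Let $K,L\to\infty$ with $K/L\to\sqrt{\eta/\xi}$. The right-hand side tends to $2\sqrt{\xi\eta}<4$, so (5) eventually fails. This proves Theorem 3.

For Corollary 1, take $a=b=q=1$ and $K=L$. All demands are at most 1, and (4) reads
$$S\ge3-\frac2{K+1},\qquad\text{with }N=3K^2+\frac{K(K+1)}2.\tag{6}$$
This bound tends to 3 as $K$ grows. For $K=2$ it gives $S\ge7/3$ with $N=15$. ∎

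### E. Proof of Theorem 4

We use the following case of the theorem in [11]. Let $G_1,\dots,G_n$ be finite graphs. Suppose that, for every nonempty $J\subseteq[n]$, the graph $\bigcup_{j\in J}G_j$ has a matching with more than $2(|J|-1)$ edges. Then one can choose one edge from each $G_j$ so that the chosen edges are pairwise disjoint.

Let $H$ be the least common multiple of the periods. Modulo $H$, the lifetimes of a flow $f$ from $u$ to $v$ partition $\mathbb Z_H$ into arcs of length $T_f$. For each such arc, form the graph with an edge between $(u,t)$ and $(v,t)$ for every $t$ in the arc.

Take any nonempty set $J$ of these graphs. Let each of them put weight $2/T_f$ on each of its edges, where $f$ is its flow. The total weight is $2|J|$. The weight at a vertex $(v,t)$ is at most twice the utilization of $v$, and hence at most 1. So the weights form a fractional matching.

The union of the graphs in $J$ is bipartite, so it has an integral matching with at least $2|J|$ edges. The theorem of [11] now selects one slot from every arc, with no port used twice in the same slot. Repeating this table every $H$ slots delivers every cell during its lifetime. ∎
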